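# Iterate and Remember: The $1/m$ Long-Run Rate of Retraining Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed classifiers are often retrained on a new batch of $m$ examples under the guidance of the previous version's predictions. We determine how accurate such a chain of models can become. We study binary classification with i.i.d. batches and arbitrary label noise, where classifiers may randomize and each version sees only its batch and one predicted label per example from its predecessor. A single batch gives excess error of order $1/\sqrt m$. We show that the long-run rate of the best chain is $1/m$, up to logarithms. For a finite class $\mathcal H$, expected excess error and churn are both $O(\log|\mathcal H|/m)$ after $m^3|\mathcal H|$ versions. For a class of VC dimension $d$, after $m^{O(d)}$ versions they are $O(d\log m/m)$ if $m$ unlabeled inputs may be stored, and $\mathrm{poly}(d,\log m)/m$ if nothing is stored. No chain can stay below order $d/m$ when $m\ge d\ge2$. For some classes and batch sizes, exponentially many versions in $d$ must pass before the single-batch rate improves. The results are statistical, and our operators need not be computationally efficient.

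## 1 What Does Version 1000 Remember?

A production classifier is rarely trained only once. One way to keep its versions consistent is to run the current model on the new training set and let its predictions guide the training of the next. Cormier, Milani Fard, Canini and Gupta [1] called such a rule a *stabilization operator* and proposed applying it repeatedly, so that the versions form a Markov chain. They observed lower churn, and sometimes better accuracy. Their bounds, however, are of order $1/\sqrt m$ for training sets of size $m$, and ignore the dependence between versions. How good can the chain become when all it knows about the past must pass through $m$ predictions? Each version can hand on what it learned, but each also copies its predecessor imperfectly, and the copying errors can accumulate.

Later work on churn treats a single update [2, 3] or two independent training runs [4, 5]. Training on an old model's predictions is also a standard substitute for stored data in continual learning [6]. Repeated self-distillation has been analyzed for kernel and linear regression [7, 8, 9], and work on self-consuming loops asks when contaminated data allow the clean rate [10, 11]. We know of no earlier result that gives a distribution-free rate better than $1/\sqrt m$ for such a chain on general VC classes.

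Three earlier ideas are close to ours. Griffiths and Kalish [12] showed that a chain of Bayesian learners, each taught by the last, is a Gibbs sampler. Zhang and De Sa [13], building on [14], showed that state-dependent minibatches can leave a full-data Gibbs distribution exactly invariant. Our stationary law is a version of their identity, and similar laws appear in [15]. Finally, with a single input point and deterministic classifiers the chain is a two-state automaton, and the scale $1/m$ then follows from Hellman and Cover [16].

Our contributions, summarized in Table 1, are: (I) an operator whose stationary excess error and churn are of order $1/m$ under arbitrary label noise, (II) a mixing bound that is polynomial in $m$ for a fixed class, (III) an operator that attains this rate, up to logarithms, for every VC class while storing nothing, and (IV) lower bounds on the long-run error and on the time needed to reach it.

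**Table 1:** Worst-case expected excess error for batch size $m\ge d$ and VC dimension $d$. The first row is classical [17].

| Setting | Excess error | Number of versions |
|---|---|---|
| One batch, no previous model | $\Theta(\sqrt{d/m})$ | 1 |
| Finite class | $O(\log\lvert\mathcal H\rvert/m)$ | from $m^3\lvert\mathcal H\rvert$ on |
| VC class, $m$ unlabeled inputs stored | $O(d\log m/m)$ | from $m^3(m+1)^d$ on |
| VC class, nothing stored | $O(d^5\log^4m/m)$ | from $m^{d+3}$ on |
| Any operator, any class with $d\ge2$ | $\Omega(d/m)$ | infinitely often |
| Any operator, one class of size $2^d$, $m\le2^{d/4}$ | $\Omega(\sqrt{d/m})$ | up to $2^{d/4}/4$ |

### 1.1 Training From Predictions

Examples $z=(x,y)\in\mathcal X\times\{-1,1\}$ are drawn i.i.d. from an unknown distribution $\mathcal D$ with input marginal $\mathcal D_X$. A *classifier* is a function $f:\mathcal X\to[-1,1]$. Each time it is evaluated at $x$, it independently predicts a label $\hat y\in\{-1,1\}$ with mean $f(x)$. It is deterministic if it takes only the values $\pm1$.

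A *stabilization operator* $\mathcal S$ receives a batch $T=(x_i,y_i)_{i=1}^m$ and the predictions $\hat y_1,\dots,\hat y_m$ of an *anchor* classifier at $x_1,\dots,x_m$. It returns a classifier, possibly at random, and has no other access to the anchor. From an arbitrary $F_0$ and independent batches $T_1,T_2,\ldots$ we obtain the chain
$$F_{k}=\mathcal S(F_{k-1},T_{k}).$$

**On Hard Predictions:** The operators of [1] also evaluate the anchor only on the new training inputs, but they may read real-valued scores. Our upper bounds need just one bit per example. Our lower bounds concern this one-bit model, since scores of unlimited precision could encode the whole history.

### 1.2 Error and Churn

Define the loss, error and churn by
$$\ell_f(z)=\frac{1-yf(x)}2,\qquad L(f)=\mathbb E\,\ell_f(Z),\qquad C(f,f')=\mathbb E\,\frac{1-f(X)f'(X)}2 .$$
For deterministic classifiers, $C$ is the churn of [1]. Otherwise it counts every disagreement between independent predictions.

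We compete with a class $\mathcal H$ of deterministic classifiers of VC dimension $d\ge1$, and write $L^*=\inf_{h\in\mathcal H}L(h)$. We assume that the objects defined below are measurable, as they are when $\mathcal H$ is countable. Throughout, $m\ge2$ and implied constants are absolute.

An operator **settles at level $\varepsilon$ within $k_0$ versions** if, for every $\mathcal D$, every $F_0$ and every $k\ge k_0$,
$$\mathbb E\,L(F_k)-L^*\le\varepsilon,\qquad \mathbb E\,C(F_k,F_{k+1})\le\varepsilon,\qquad \Pr[F_k\notin\mathcal H]\le\varepsilon .$$

## 2 A Chain That Sees the Population Error

We first describe an ideal chain with an unlimited stream of examples. It has three parameters: an integer $n\ge3$, a rate $\theta\in(0,1/2]$, and a prior $\pi$ on classifiers.

### 2.1 Discarding the Anchor's Mistakes

Keep every example that the anchor $f$ predicts correctly, and discard each of its mistakes with probability $\theta$. An example $z$ then survives with probability $r_f(z)=1-\theta\ell_f(z)\in[1/2,1]$. The survivors are i.i.d. with law
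$$\mathcal D_f(dz)=\frac{r_f(z)}{a(f)}\,\mathcal D(dz),\qquad a(f)=1-\theta L(f).$$
Let $U=(z_1,\dots,z_n)$ be the first $n$ survivors. The *ideal step* draws the next classifier from
$$Q(df\mid U)\propto W_f(U)\,\pi(df),\qquad W_f(U)=\prod_{i=1}^n r_f(z_i).\tag{1}$$

Consider the joint law proportional to $W_f(U)\,\pi(df)\,\mathcal D^n(dU)$. Its two conditionals are $\mathcal D_f^n$ and $Q(\cdot\mid U)$. The ideal chain is therefore a Gibbs sampler, with stationary law
$$\mu(df)\propto\big(1-\theta L(f)\big)^n\,\pi(df).\tag{2}$$
The error in (2) is the *population* error. No sampling noise appears in it, so $\mu$ resolves differences in error of order $1/n$.

### 2.2 Mixtures as Bridges

A direct move between two distant deterministic classifiers can be exponentially unlikely in $n$. We therefore give the chain a path between them. Let $\rho$ be a distribution on $\mathcal H$, and let $\pi$ be the law of
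$$f=(1-w)g+wh,\qquad g\sim\rho,\quad h\sim\rho,\quad w\sim\kappa=\Big(1-\frac1n\Big)\delta_0+\frac1n\mathrm{Unif}[0,1],\tag{3}$$
with $g,h,w$ independent. We treat the triple $(g,h,w)$ as the state, and call it *pure* if $w=0$. The error is affine in $w$, so the path has no barrier.

Our analysis needs one property of $\rho$. We say that $\rho$ has **regret** $t\ge0$ if
$$\mathop{\mathbb E}_{U\sim\mathcal D_h^n}\ln\frac{W_h(U)}{\int W_g(U)\,\rho(dg)}\le t\qquad\text{for all }h\in\mathcal H.\tag{4}$$
The uniform distribution on a finite class has regret $\ln|\mathcal H|$.

## 3 Stabilization Operators

We give two operators that simulate the ideal step from one batch: (I) the Filter operator, for a known prior, and (II) the Pooled operator, for a prior that depends on the unknown marginal. Whenever an operator cannot carry out its instructions, it returns a fixed member of $\mathcal H$.

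### 3.1 Filter Stabilization Operator

The Filter operator applies the rule of Section 2.1 to the first $4n$ examples of the batch, and samples from (1). By Hoeffding's inequality, fewer than $n$ examples survive with probability at most $e^{-n/2}$.

For a finite class we take $\theta=1/2$, $n=\lfloor m/4\rfloor$ and $\rho$ uniform.

For a tuple of inputs $V$, let $\mathcal H_V$ contain one member of $\mathcal H$, chosen by a fixed rule, for each labeling of $V$ that $\mathcal H$ realizes. Write $h_V$ for the member of $\mathcal H_V$ that agrees with $h$ on $V$. Sauer's lemma gives $|\mathcal H_V|\le(|V|+1)^d$. If a sample $V\sim\mathcal D_X^m$ can be drawn once and stored, we run the Filter operator on $\mathcal H_V$.

### 3.2 Pooled Stabilization Operator

Now suppose that nothing is stored. A fixed prior cannot be expected to suit all marginals, even for thresholds (compare [18]). Using a fresh $\mathcal H_V$ at each step can break reversibility, and the resulting bias has $m^{O(d)}$ steps in which to build up. We instead target the prior
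$$\rho(B)=\frac{\mathbb E\,|\mathcal H_V\cap B|}{\mathbb E\,|\mathcal H_V|},\qquad V\sim\mathcal D_X^n.\tag{5}$$
This prior is unknown but the same at every step. We will sample its posterior to accuracy $m^{-\Omega(d)}$ by rejection, using unbiased random weights in the spirit of [19]. Set
$$b=\lceil30d\ln m\rceil,\qquad\theta=\frac1{4b},\qquad K=8db,\qquad n=\Big\lfloor\frac m{4000\,db^2}\Big\rfloor .$$

Given $U$, let $\Lambda(g,h)=\int W_{(1-w)g+wh}(U)\,\kappa(dw)$. For two $n$-tuples of inputs, define
$$\Phi(V_1,V_2)=\sum_{g\in\mathcal H_{V_1}}\sum_{h\in\mathcal H_{V_2}}\sup\{\Lambda(g',h'):\ g'_{V_1}=g,\ h'_{V_2}=h\}.$$

A *pool* $A$ is a $2n\times K$ array of inputs. A uniformly random selection $s\in\{1,\dots,K\}^{2n}$ picks one input from each row. The first $n$ picks form $V_1(s)$ and the others form $V_2(s)$. The pool defines a finite measure on states,
$$R_A=\mathbb E_s\sum_{g\in\mathcal H_{V_1(s)}}\sum_{h\in\mathcal H_{V_2(s)}}\delta_g\otimes\delta_h\otimes\big(W_{(1-w)g+wh}(U)\,\kappa(dw)\big).$$
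Let $R(A)$ be its total mass, and let $\bar R(A)=\mathbb E_s\Phi(V_1(s),V_2(s))$, so that $R(A)\le\bar R(A)$. The Pooled operator proceeds as follows.

1. Obtain $U$ from the first $4n$ examples, as the Filter operator does.
2. Form $221b$ disjoint pools from the inputs of the remaining examples.
3. Let $M$ be $e^2$ times the largest value of $\bar R$ among the first $b$ pools.
4. Go through the other $220b$ pools, accepting each with probability $\min\{1,R(A)/M\}$. At the first acceptance, return a draw from $R_A/R(A)$.

These steps use at most $4n+3536\,ndb^2\le m$ examples.

## 4 Theoretical Results

All proofs are in the appendix. We begin with the ideal chain.

**Theorem 1** (Stationary Error and Churn). *Suppose $\rho$ has regret $t$ and $\pi$ is given by (3). Let $F\sim\mu$, and let $F'$ follow $F$ by an ideal step. Then*
$$\mathbb E\,L(F)-L^*\le\frac{t+1}{n\theta},\qquad\mathbb E\,C(F,F')\le\frac{18(t+1)}{n\theta^2},\qquad\Pr[F\notin\mathcal H]\le\frac1n.$$

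These bounds hold after polynomially many steps in $n$, from any start, and they survive small errors in each step.

**Theorem 2** (Mixing). *In the setting of Theorem 1, suppose that for every anchor the output of $\mathcal S$ is within total variation $\delta$ of the ideal step. Then for every $F_0$ and every $k\ge7n^3e^t$, the law of $(F_k,F_{k+1})$ is within total variation $e^{-n}+7n^3e^t\delta$ of the law of $(F,F')$.*

Applying this to the two operators gives our main results.

**Theorem 3** (Finite Classes and Stored Inputs).

*(a) If $\mathcal H$ is finite, the Filter operator settles at level $O(\ln(2|\mathcal H|)/m)$ within $m^3|\mathcal H|$ versions.*

*(b) If $\mathcal H$ has VC dimension $d$ and $V\sim\mathcal D_X^m$ is stored, the Filter operator on $\mathcal H_V$ settles at level $O(d\log m/m)$ within $m^3(m+1)^d$ versions. Here the expectations are also over $V$.*

**Theorem 4** (VC Classes With Nothing Stored). *If $\mathcal H$ has VC dimension $d$, the Pooled operator settles at level $O(d^6\log^5m/m)$ within $m^{d+3}$ versions. From then on its expected excess error is $O(d^5\log^4m/m)$.*

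The rate $d/m$ is what one batch of *noise-free* labels would give. No chain can do better.

**Theorem 5** (Error Floor). *Let $\mathcal H$ have VC dimension $d\ge2$ and let $m\ge d$. There is a finite family of distributions, with a common input marginal and $L^*=0$, with the following property. Take any $F_0$ and any operators, which may depend on $k$ and on the marginal. Let $e_k$ be the average of $\mathbb E\,L(F_k)$ over the family. Then for every $k$,*
$$\max\{e_k,e_{k+1}\}\ge\frac{d-1}{100\,m}.$$
*In particular, some distribution in the family has $\limsup_k\mathbb E\,L(F_k)\ge(d-1)/(100m)$.*

So the optimal long-run excess error is $\Theta(d/m)$ for classes with $d\ge2$ and $\log|\mathcal H|=O(d)$. With stored inputs it is within a factor $O(\log m)$ of this for every VC class with $d\ge2$. Up to that factor, the chain is as accurate in the worst case as a learner given $m^2/d$ examples at once.

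The wait cannot in general be made polynomial in $d$.

**Theorem 6** (Waiting Time). *For every $d$ there is a class of size $2^d$ and VC dimension $d$ with the following property. Let $d\le m\le2^{d/4}$ and $1\le k\le2^{d/4}/4$. For any $F_0$ and any operators, which may depend on the version and on the marginal, some distribution has*
$$\mathbb E\,L(F_k)-L^*\ge\frac1{10}\sqrt{\frac dm}.$$

Take $m=\lfloor2^{d/4}\rfloor$ with $d$ large. On this class no chain improves on the single-batch rate during its first $2^{d/4}/4$ versions, while the Filter operator reaches $O(d/m)$ within $2^{7d/4}$ versions.

**On Deterministic Classifiers:** For finite classes, mixtures serve only to shorten the wait. Take $\kappa=\delta_0$ and $n=\lfloor m/8\rfloor$, and filter $8n$ examples, so that $\delta\le e^{-2n}$. The proof of Theorem 1 still applies. Since $\mathcal D_f^n\ge2^{-n}\mathcal D^n$ for every $f$, two ideal chains can be coupled to meet with probability $2^{-n}$ per step. After $n2^n$ steps they differ with probability at most $e^{-n}$. Hence an operator that always outputs a member of $\mathcal H$ settles at level $O(\ln(2|\mathcal H|)/m)$ within $m2^m$ versions.

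**On Subsampling a Fixed Training Set:** In [1] the batches are subsamples of one training set. Suppose that set has $N$ examples, with inputs $V$, and we sample from it with replacement. Apply Theorem 3(a) to its empirical distribution and to $\mathcal H_V$. Every output is a mixture of members of $\mathcal H$, so uniform convergence [17] gives long-run excess population error $O(\sqrt{d/N}+d\log N/m)$. Batches of size $\sqrt{dN}\log N$ therefore attain the rate of the full set.

**On What Remains Open:** We do not know whether the power of $d$ in Theorem 4 can be reduced to one. Our lower bounds concern error and not churn. We also do not analyze the particular operators of [1], or changes to the features.

# Appendix

## A Proof of Theorem 1

Let $a_*=1-\theta L^*$, so that $a(f)\le a_*\le1$ for every state. Define
$$Z_0=\int a(h)^n\rho(dh),\qquad Z=\int a(f)^n\pi(df),\qquad Z(U)=\int W_f(U)\,\pi(df).$$
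For $h\in\mathcal H$, Jensen's inequality and (4) give
$$Z_0=a(h)^n\mathop{\mathbb E}_{U\sim\mathcal D_h^n}\frac{\int W_g(U)\rho(dg)}{W_h(U)}\ge a(h)^ne^{-t}.$$
Take the supremum over $h$, and note that $\kappa(\{0\})\ge1/2$. This gives
$$a_*^n\le e^tZ_0\le2e^tZ.\tag{6}$$

**Mixed states.** Let $Z_1$ be the mean of $a(f)^n$ when $g,h\sim\rho$ and $w$ is uniform. Since $a$ is affine in $w$ and $u\mapsto u^n$ is convex, $Z_1\le Z_0$. Thus $Z=(1-1/n)Z_0+Z_1/n\ge Z_1$, and
$$\mu(w\ne0)=\frac{Z_1}{nZ}\le\frac1n.$$

**Error.** We have $\ln(a_*/a(f))\ge a_*-a(f)=\theta(L(f)-L^*)$. By Jensen's inequality and (6),
$$n\theta\,(\mathbb E\,L(F)-L^*)\le\ln\mathbb E\frac{a_*^n}{a(F)^n}=\ln\frac{a_*^n}Z\le t+\ln2.$$

**Churn.** We use an affinity argument in the style of [20]. Let $U$ be the sample that leads from $F$ to $F'$. The triple $(F,F',U)$ has density $W_fW_{f'}/(Z\,Z(U))$ with respect to $\pi\otimes\pi\otimes\mathcal D^n$.

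Put $B(f,f')=\int\sqrt{r_fr_{f'}}\,d\mathcal D$. Then $\sqrt{W_fW_{f'}}/B(f,f')^n$ is a second probability density with respect to the same measure. The relative entropy of the first density from the second is nonnegative. By symmetry in $F$ and $F'$, this says
$$-n\,\mathbb E\ln B(F,F')\le\mathbb E\ln\frac{W_F(U)}{Z(U)}-\ln Z.\tag{7}$$

Given $F$, the sample $U$ has law $\mathcal D_F^n$. If $F$ is pure, the logarithm on the right has conditional mean at most $t+\ln2$, by (4) and $Z(U)\ge\frac12\int W_g(U)\rho(dg)$. If $F$ is not pure, which has probability at most $1/n$, the logarithm is at most $n\ln2$. Combining this with (6) and (7),
$$n\,\mathbb E\ln\frac{a_*}{B(F,F')}\le2t+3\ln2.$$

For all states, $B(f,f')\le(a(f)+a(f'))/2\le a_*$. For pure states,
$$B(h,h')=\frac{a(h)+a(h')}2-\frac{(1-\sqrt{1-\theta})^2}2\,C(h,h')\le a_*-\frac{\theta^2}8C(h,h'),$$
so $\ln(a_*/B(h,h'))\ge\theta^2C(h,h')/8$. Therefore
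$$\mathbb E\,C(F,F')\le\frac2n+\frac{8(2t+3\ln2)}{n\theta^2}\le\frac{18(t+1)}{n\theta^2}.\qquad\square$$

## B Proof of Theorem 2

Let $U_k$ be the sample from which the ideal chain draws $F_k$. These samples form a Markov chain with stationary law $\nu=\int\mathcal D_f^n\,\mu(df)$. Every $\mathcal D_f^n$ has density between $2^{-n}$ and $2^n$ with respect to $\mathcal D^n$, and hence so does $\nu$.

For $\psi\in L^2(\nu)$, let $\bar\psi(f)$ and $v(f)$ be the mean and variance of $\psi$ under $\mathcal D_f^n$. As for any two-block Gibbs sampler [21], the transition operator of $(U_k)$ is $P=J^*J$, where $J\psi=\bar\psi$ maps $L^2(\nu)$ to $L^2(\mu)$. So $P$ is positive semidefinite, and for mean-zero $\psi$,
$$\langle\psi,P\psi\rangle=\mathrm{Var}_\mu\bar\psi,\qquad\|\psi\|^2=\mathrm{Var}_\mu\bar\psi+\mathbb E_\mu v.\tag{8}$$

**Lemma 1.** $\mathrm{Var}_\mu\bar\psi\le2n^2e^t\,\mathbb E_\mu v$.

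*Proof.* Fix $g,h$ and write $f_w=(1-w)g+wh$. The derivative of $\bar\psi(f_w)$ in $w$ is the covariance, under $\mathcal D_{f_w}^n$, of $\psi$ with $\sum_i\partial_w\ln r_{f_w}(z_i)$. The summands are independent and bounded in absolute value by $\theta/(1-\theta)\le1$. So the squared derivative is at most $n\,v(f_w)$, and for $w\le w'$,
$$(\bar\psi(f_w)-\bar\psi(f_{w'}))^2\le n\int_w^{w'}v(f_u)\,du.\tag{9}$$

Write $\mathbb E_1$ for the mean over $g,h\sim\rho$ and uniform $w$, and set $I=\mathbb E_1[a(f_w)^nv(f_w)]$. Then $I\le nZ\,\mathbb E_\mu v$.

Let $c$ be the mean of $\bar\psi$ under the law $a(h)^n\rho(dh)/Z_0$. For every $u$ we have $a(g)a(h)\le a_*a(f_u)$. By (9) and (6),
$$S:=\int a(h)^n(\bar\psi(h)-c)^2\rho(dh)=\frac{\mathbb E_1\big[a(g)^na(h)^n(\bar\psi(g)-\bar\psi(h))^2\big]}{2Z_0}\le\frac{ne^tI}2.$$

Next let $g^+$ be whichever of $g,h$ has the larger value of $a$. The function $a$ does not decrease along the segment from $f_w$ to $g^+$. So (9) gives
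$$\mathbb E_1\big[a(f_w)^n(\bar\psi(f_w)-\bar\psi(g^+))^2\big]\le nI.$$
Also $\mathbb E_1[a(f_w)^n(\bar\psi(g^+)-c)^2]\le2S$, because $a(f_w)\le a(g^+)$ and $g^+\in\{g,h\}$. Hence
$$\mathbb E_1\big[a(f_w)^n(\bar\psi(f_w)-c)^2\big]\le2nI+4S.$$

Adding the pure and mixed parts, and using $n\ge3$,
$$Z\,\mathrm{Var}_\mu\bar\psi\le\Big(1-\frac1n\Big)S+\frac{2nI+4S}n\le2S+2I\le2ne^tI\le2n^2e^tZ\,\mathbb E_\mu v.\qquad\square$$

*Proof of Theorem 2.* By (8) and Lemma 1, $P$ has norm at most $1-1/(3n^2e^t)$ on mean-zero functions. For any initial classifier, $U_1$ has density at most $4^n$ with respect to $\nu$. This density is therefore within $2^n$ of the constant $1$ in $L^2(\nu)$.

Let $k_0=\lceil6n^3e^t\rceil+1$. The law of $U_{k_0}$ is within total variation $2^ne^{-2n}\le e^{-n}$ of $\nu$. The pair $(F_{k_0},F_{k_0+1})$ of the ideal chain is generated from $U_{k_0}$, so it is within $e^{-n}$ of $(F,F')$.

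For the real chain and $k\ge k_0$, condition on $F_{k-k_0}$ and couple the next $k_0+1$ steps with an ideal chain started there. The coupling fails with probability at most $(k_0+1)\delta$. Finally, $k_0+1\le7n^3e^t$. $\square$

## C Proof of Theorem 3

Let $\Delta(U,V)$ be the largest number of inputs of $U$ on which two members of $\mathcal H$ can differ while agreeing on $V$. The next lemma is the classical double-sampling argument, adapted to a tilted sample.

**Lemma 2.** *For any classifier $f$, let $U\sim\mathcal D_f^n$ and $V\sim\mathcal D_X^n$ be independent. For every integer $j\ge0$,*
$$\Pr[\Delta(U,V)>j]\le(2n+1)^{2d}(2/3)^j.$$

*Proof.* The input marginal of $\mathcal D_f$ has a density with respect to $\mathcal D_X$ whose values differ by a factor of at most 2. Pair the $i$th input of $U$ with the $i$th input of $V$, and condition on the unordered pairs. Their orders are independent, and each order of two distinct points has probability at most $2/3$.

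By Sauer's lemma, the sets $\{g\ne h\}$ with $g,h\in\mathcal H$ have at most $(2n+1)^{2d}$ traces on these points. Suppose one trace misses $V$ and contains more than $j$ inputs of $U$. Then more than $j$ pairs have exactly one point in it, and all of those points were assigned to $U$. This has probability at most $(2/3)^j$. A union bound completes the proof. $\square$

*Proof of Theorem 3.* (a) We may assume $n\ge\max\{3,4\ln|\mathcal H|\}$, since otherwise the level can be taken to be 1. Apply Theorems 1 and 2 with $t=\ln|\mathcal H|$, $\theta=1/2$ and $\delta=e^{-n/2}$. We have $7n^3e^t\le m^3|\mathcal H|$. The total variation error is at most $e^{-n}+7n^3e^{-n/4}=O(1/n)$.

(b) Condition on $V$ and apply (a) to $\mathcal H_V$. It remains to compare $\mathcal H_V$ with $\mathcal H$. Use Lemma 2 with $n=m$ and $f\equiv0$, for which $\mathcal D_f=\mathcal D$. Summing its tail bound gives, for every $h\in\mathcal H$,
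$$\mathbb E\,L(h_V)-L(h)\le\mathbb E\,C(h,h_V)\le\frac{\mathbb E\,\Delta(U,V)}m=O\Big(\frac{d\log m}m\Big).\qquad\square$$

## D Proof of Theorem 4

If $n<b$, then $m=O(d^4\log^3m)$ and the claims are trivial. So assume $n\ge b$. Put $\Gamma=m^d$, which bounds $|\mathcal H_V|$ for every $n$-tuple $V$. By Lemma 2 and the choice of $b$, for every anchor,
$$\Pr[\Delta(U,V)>b]\le m^{-10d}.\tag{10}$$
Changing a classifier at one input of $U$ changes $\ln W_f(U)$ by at most $-\ln(1-\theta)\le2\theta$.

**Lemma 3.** *The prior (5) has regret $d\ln m+1$.*

*Proof.* For $h\in\mathcal H$, we have $\int W_g(U)\rho(dg)\ge\Gamma^{-1}\mathbb E_VW_{h_V}(U)$. By Jensen's inequality, the left side of (4) is at most $\ln\Gamma+2\theta\,\mathbb E\,\Delta(U,V)$. By (10), $\mathbb E\,\Delta\le b+1$, and $2\theta(b+1)\le1$. $\square$

Next we show that the weight of a pool is nearly constant. We use two published facts.

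- If $G\subseteq\{-1,1\}^N$ has VC dimension at most $D$, and $G^{-i}$ is its projection with coordinate $i$ deleted, then $\sum_i(|G|-|G^{-i}|)\le D|G|$. This is the edge bound for one-inclusion graphs [22].
- Let $Y$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$th variable. If always $\sum_i(Y-Y_i)^2\le\sigma^2$, then $\mathrm{Var}\,Y\le\sigma^2$ and $\Pr[Y>\mathbb EY+u]\le e^{-u^2/(2\sigma^2)}$ for $u>0$ [23, Theorems 3.1 and 6.7].

The argument is modeled on the concentration of VC entropy [23]. Averaging over selections is what makes the variance small.

**Lemma 4.** *Fix $U$, let the pool $A$ have i.i.d. entries, and let $Y=\ln\bar R(A)$. Then*
$$\mathrm{Var}\,Y\le\frac1{2b},\qquad\Pr[Y>\mathbb EY+1]\le e^{-b}.$$

*Proof.* For $u\ge0$, let $G_u\subseteq\{-1,1\}^{2n}$ be the set of vectors $(g|_{V_1},h|_{V_2})$ with $g,h\in\mathcal H$ and $\Lambda(g,h)>u$. It has VC dimension at most $2d$, and $\Phi=\int_0^\infty|G_u|\,du$.

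Put $\Phi^{-i}=\int_0^\infty|G_u^{-i}|\,du$, which does not depend on the $i$th input. Then
$$\Phi^{-i}\le\Phi\le2\Phi^{-i},\qquad\sum_i(\Phi-\Phi^{-i})\le2d\,\Phi.\tag{11}$$

For each entry $(i,j)$ of the pool, define
$$\bar R_{ij}=\mathbb E_s\big[\mathbb 1_{s_i\ne j}\,\Phi+\mathbb 1_{s_i=j}\,\Phi^{-i}\big].$$
This does not depend on that entry, and $\bar R_{ij}\le\bar R\le2\bar R_{ij}$. Since $\Phi^{-i}$ does not depend on $s_i$, (11) gives
$$\bar R-\bar R_{ij}=\mathbb E_s\big[\mathbb 1_{s_i=j}(\Phi-\Phi^{-i})\big]\le\frac{\mathbb E_s\Phi^{-i}}K\le\frac{\bar R_{ij}}K,\qquad\sum_{i,j}(\bar R-\bar R_{ij})\le2d\,\bar R.$$

Let $\xi_{ij}=\ln(\bar R/\bar R_{ij})$. Then $0\le\xi_{ij}\le(\bar R-\bar R_{ij})/\bar R_{ij}$. It follows that $\xi_{ij}\le1/K$ and $\sum\xi_{ij}\le4d$, so
$$\sum_{i,j}\xi_{ij}^2\le\frac{4d}K=\frac1{2b}.$$
The infimum of $Y$ over entry $(i,j)$ is at least $\ln\bar R_{ij}$. The second fact now applies. $\square$

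**Lemma 5.** *For every anchor, the output of the Pooled operator is within total variation $O(m^{-8d})$ of the ideal step with prior (3), (5).*

*Proof.* Step 1 can be coupled with $U\sim\mathcal D_f^n$, failing with probability at most $e^{-n/2}\le m^{-15d}$. The pools are independent of $U$.

Call $U$ *typical* if $\Pr_V[\Delta(U,V)>b]\le1/(4\Gamma^2)$. By (10) and Markov's inequality, $U$ is typical except with probability $4m^{-8d}$. Fix a typical $U$. From now on, expectations are over a pool.

*The weights are unbiased.* For each selection, $V_1(s)$ and $V_2(s)$ are independent with law $\mathcal D_X^n$. Hence
$$\mathbb E\,R_A(df)=(\mathbb E|\mathcal H_V|)^2\,W_f(U)\,\pi(df),\tag{12}$$
which is proportional to $Q(\cdot\mid U)$.

*The envelope is tight.* Let $\Lambda^*=\sup\Lambda$. For all $V_1,V_2$ we have $\Lambda^*\le\Phi\le\Gamma^2\Lambda^*$.

Suppose $\Delta(U,V_1)\le b$ and $\Delta(U,V_2)\le b$. Replacing $(g,h)$ by $(g_{V_1},h_{V_2})$ then changes each mixture on at most $2b$ inputs of $U$. So it changes $\Lambda$ by a factor of at most $e^{4\theta b}=e$. The complementary event has probability at most $1/(2\Gamma^2)$. Thus
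$$\mathbb E\bar R\le e\,\mathbb ER+\frac{\Lambda^*}2\le e\,\mathbb ER+\frac{\mathbb E\bar R}2,\qquad\text{and so}\qquad\mathbb E\bar R\le2e\,\mathbb ER.\tag{13}$$

*The cap is accurate.* Let $\bar y=\mathbb E\ln\bar R$. By Lemma 4, some calibration pool has $\ln\bar R>\bar y+1$ with probability at most $be^{-b}$. By Chebyshev's inequality, all $b$ of them have $\ln\bar R<\bar y-1$ with probability at most $(2b)^{-b}\le e^{-b}$. Outside these events,
$$e^{\bar y+1}\le M\le e^{\bar y+3}.$$
Fix such an $M$. By Lemma 4 and (13),
$$\mathbb E[R\,\mathbb 1_{R>M}]\le\Gamma^2\Lambda^*e^{-b}\le\eta\,\mathbb ER,\qquad\eta:=2e\,\Gamma^2e^{-b}\le6m^{-28d}.$$

*Rejection sampling.* The output of one trial, on acceptance, has the sub-probability law $\mathbb E[R_A\min\{1/R,1/M\}]$. This measure is dominated by $\mathbb ER_A/M$, and has at least a $1-\eta$ fraction of its mass. By (12), an accepted output is within total variation $\eta$ of $Q(\cdot\mid U)$.

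Using (13), $\eta\le1/2$ and $\mathbb E\bar R\ge e^{\bar y}$, a trial accepts with probability at least
$$\frac{(1-\eta)\,\mathbb ER}M\ge\frac1{4e^4}\ge\frac1{220}.$$
The $220b$ trials are i.i.d. given $U$ and $M$, so all of them reject with probability at most $e^{-b}$.

The total error is at most $m^{-15d}+4m^{-8d}+(b+2)e^{-b}+\eta=O(m^{-8d})$. $\square$

*Proof of Theorem 4.* Apply Theorems 1 and 2 with $t=d\ln m+1$ and $\delta=O(m^{-8d})$. We have $7n^3e^t\le m^{d+3}$, and the total variation error is $O(m^{-4})$. Since $t=O(b)$, $1/\theta=4b$ and $1/n=O(db^2/m)$, the excess error is $O(db^4/m)$. The churn is $O(db^5/m)$, and $\Pr[F_k\notin\mathcal H]=O(db^2/m)$. $\square$

## E Proof of Theorem 5

We use the distributions of [24], and bound the extra information that the anchor can pass on. Entropies are in nats.

Let $q=d-1$, and let $u_0,\dots,u_q$ be shattered by $\mathcal H$. Give each of the *light* points $u_1,\dots,u_q$ mass $1/(10m)$, and give the rest to $u_0$. Label $u_0$ by $+1$ and $u_j$ by $\beta_j$, where $\beta$ is uniform on $\{-1,1\}^q$. Then $L^*=0$.

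Suppose $e_k<q/(100m)$, and consider the information about $\beta$ in the input to step $k+1$. The inputs $x_i$ are independent of $\beta$. On average, $q/10$ of them are light. Their labels and the anchor's predictions on them carry at most $2(q/10)\ln2$ nats.

The labels at $u_0$ are constant. Let $G$ be the number of wrong predictions at $u_0$. Given $G$ and the inputs, the positions of these mistakes are uniform among the occurrences of $u_0$, independently of $\beta$ and of the other observations. So the predictions at $u_0$ add at most the entropy $H(G)$. Comparing with the geometric law $\frac{19}{20}20^{-j}$ gives
$$H(G)\le\ln\frac{20}{19}+\mathbb EG\cdot\ln20\le0.052+3me_k.$$
The total information is less than $0.23q$.

Let $\hat\beta_j$ be a prediction of $F_{k+1}$ at $u_j$, and let $p$ be the average over $j$ of $\Pr[\hat\beta_j\ne\beta_j]$. Applying Fano's inequality to each bit gives
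$$I(\beta;\hat\beta)\ge q\,(\ln2-H_2(p)),$$
where $H_2$ is the binary entropy. If $p\le1/10$, the right side exceeds $0.36q$, which contradicts data processing. Hence $p>1/10$, and $e_{k+1}\ge qp/(10m)>q/(100m)$.

The last claim of the theorem follows because the family is finite. $\square$

## F Proof of Theorem 6

The instance is the hidden-correlation problem used for memory lower bounds in [25, 26]. Here the anchor is an arbitrarily large object that also sees the next inputs, so we argue directly.

Let $N=2^d$, $\mathcal X=\{-1,1\}^N$ and $h_j(x)=x(j)$ for $j\le N$. This class has VC dimension $d$. Let $\mathcal D_0$ be uniform on $\mathcal X\times\{-1,1\}$. For $j\ge1$, let $\mathcal D_j$ have density $1+\gamma\,y\,x(j)$ with respect to $\mathcal D_0$, where $\gamma=\sqrt{d/(6m)}$.

Put $\hat f(j)=\mathbb E[f(X)X(j)]$ for uniform $X$. Under $\mathcal D_j$, the excess error of $f$ is $\gamma(1-\hat f(j))/2$. Since $\gamma/4\ge\frac1{10}\sqrt{d/m}$, it suffices to show that the average over $j$ of $\mathbb E\hat F_k(j)$ under $\mathcal D_j$ is at most $1/2$.

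The likelihood ratio $\lambda_j$ of one batch depends only on the column $\zeta_j=(y_ix_i(j))_{i\le m}$. Under $\mathcal D_0$ the columns are independent, and
$$\mathbb E_0\lambda_j^2=(1+\gamma^2)^m\le e^{d/6}\le N^{1/4}.\tag{14}$$
For $0\le s\le k-1$, let $P_{j,s}$ be the law of $F_k$ when the first $s$ batches come from $\mathcal D_0$ and the rest from $\mathcal D_j$. The true law is $P_{j,0}$.

**Replacing one batch.** The processes behind $P_{j,s-1}$ and $P_{j,s}$ differ only in batch $s$. Let $\sigma\in\{-1,1\}^m$ be the predictions of $F_s$ on the inputs of batch $s+1$. Given those inputs and $\sigma$, both processes generate $F_k$ in the same way.

Condition on $F_{s-1}$ and on the inputs of batch $s+1$. These are independent of batch $s$. Their joint law is the same in both processes and does not depend on $j$. Then $\sigma$ is the output of a fixed channel applied to batch $s$.

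When that batch comes from $\mathcal D_0$, let $p_j$ be the joint law of $(\zeta_j,\sigma)$, let $p_j'$ be the product of its marginals, and let $I_j$ be their mutual information. Independence of the columns gives $\sum_jI_j\le H(\sigma)\le m$.

The laws of $\sigma$ under $\mathcal D_j$ and $\mathcal D_0$ are $\sum_\zeta p_j\lambda_j$ and $\sum_\zeta p_j'\lambda_j$. By Cauchy–Schwarz, their total variation distance is at most
$$\frac12\sum|p_j-p_j'|\,\lambda_j\le\frac12\Big(\sum\big(\sqrt{p_j}-\sqrt{p_j'}\big)^2\Big)^{1/2}\Big(2\sum(p_j+p_j')\lambda_j^2\Big)^{1/2}\le\sqrt{I_j}\,N^{1/8}.$$
The last step uses (14) and the fact that relative entropy dominates the squared Hellinger sum.

Averaging over $j$ and over the conditioning, and using $m\le N^{1/4}$,
$$\frac1N\sum_j\mathrm{TV}(P_{j,s-1},P_{j,s})\le N^{1/8}\sqrt{m/N}\le N^{-1/4}.$$

**The last batch.** Under $P_{j,k-1}$, only batch $k$ comes from $\mathcal D_j$. Bessel's inequality gives $\sum_j\hat f(j)^2\le1$ for every classifier. So by Cauchy–Schwarz and (14),
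$$\frac1N\sum_j\mathbb E_0\big[\lambda_j\hat F_k(j)\big]\le N^{1/8}N^{-1/2}\le2N^{-1/4}.$$

Since $|\hat f(j)|\le1$, each of the $k-1$ replacements changes the average by at most $2N^{-1/4}$. The average under the true laws is therefore at most $2kN^{-1/4}\le1/2$. $\square$
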